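\documentclass[12pt]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\ve}{{\mathbf e}}

\begin{document}

\title{Two-Sided Bounds on the Rate of Convergence for $M^X_t/M^X_t/1$
Queueing Models with State-Independent Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study Markovian queues with batch arrivals and service
groups of size at most $R$. The intensities are state-independent and have
a bounded sum. Apart from a non-degeneracy condition, they depend on time
arbitrarily. For sufficiently slowly growing geometric weights, we
determine the best bound on the rate of convergence for the reduced
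Kolmogorov system up to a factor $8R$, on every time interval. For bounded
arrival batches, this gives a necessary and sufficient condition for
exponential convergence uniform in the initial time. We also show that the
exponent in a theorem of Zeifman, Satin and Sipin can be too large, and we
prove exponential convergence with some exponent under a weaker hypothesis.

\bigskip

{\bf Keywords:} inhomogeneous continuous-time Markov chains, group
services, weak ergodicity, rate of convergence, two-sided bounds, coupling

\section{Introduction}

In this paper we estimate, from above and from below, how fast an
$M^X_t/M^X_t/1$ queue forgets its initial state.

Let $X(t)$ be a Markov chain on $\{0,1,2,\dots\}$ with measurable
intensities $q_{ij}(t)$ such that $\sum_{j\ne i}q_{ij}(t)\le L$ for all
$i$ and $t$. Its distribution $\vp(t)$ solves the forward Kolmogorov system
\begin{equation}\label{kolm}
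\frac{d}{dt}\vp(t)=A(t)\vp(t),
\end{equation}
in which $A(t)$ is the transpose of the intensity matrix $Q(t)$. We write
$\vp^x(s,t)$ for the distribution of $X(t)$ given $X(s)=x$, and
$\|\cdot\|$ for the $l_1$-norm. {\it Weak ergodicity} means that
$\|\vp^*(t)-\vp^{**}(t)\|\to0$ for any two initial distributions.

Of the four classes of chains in \cite{Three,ZSS}, the last two have group
services: $q_{i,i-k}(t)=b_k(t)$ for $1\le k\le i$. Their arrivals are
\begin{itemize}
\item[(iii)] single, with state-dependent intensities $q_{i,i+1}(t)=\la_i(t)$;
\item[(iv)] in batches, with intensities $q_{i,i+k}(t)=a_k(t)$, $k\ge1$.
\end{itemize}
We always assume that $b_k=0$ for $k>R$. The chain is called {\it banded}
if its upward jumps are also at most $R$.

For two solutions of (\ref{kolm}) put
$u_j(t)=\sum_{i\ge j}(p_i^*(t)-p_i^{**}(t))$, $j\ge1$. This
transformation, which goes back to \cite{Z89}, gives the reduced system
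\begin{equation}\label{red}
\frac{d}{dt}\vu(t)=B^*(t)\vu(t).
\end{equation}
Let $V(t,s)$ be its Cauchy operator. For $\delta\ge1$ put
$\|\vu\|_\delta=\sum_j\delta^j|u_j|$, and let $N_\delta(s,t)$ and
$\Delta_\delta(s,t)$ be the {\it least} constants in the bounds
\[
\|\vu(t)\|\le N_\delta(s,t)\|\vu(s)\|_\delta,\qquad
\|\vp^*(t)-\vp^{**}(t)\|\le\Delta_\delta(s,t)\|\vu(s)\|_\delta .
\]
The unit vector $\vu(s)=\ve_j$ corresponds to the initial states $j$ and
$j-1$, so
\begin{equation}\label{norms}
N_\delta=\sup_{j\ge1}\delta^{-j}\|V(t,s)\ve_j\|,\qquad
\Delta_\delta=\sup_{j\ge1}\delta^{-j}\|\vp^j(s,t)-\vp^{j-1}(s,t)\|\le2N_\delta .
\end{equation}

When the off-diagonal entries of $B^*(t)$ are non-negative, these
quantities can be bounded by the logarithmic norm, see
\cite{SZK,Z18,Three}. This requires $b_k(t)$ to be non-increasing in $k$.
For homogeneous monotone processes, sharp rates are found in
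\cite{LMT,QBG}. For homogeneous discrete-time walks with bounded
increments, the rate is computed by spectral methods in \cite{HL}. Further
approaches to inhomogeneous models are developed in \cite{Kov,S19,Three}.

The closest earlier result is Theorem 1 of Zeifman, Satin and Sipin
\cite{ZSS}, for banded chains. Its hypothesis is that {\it every}
combination of signs is taken by some numbers $d_k$, bounded away from
zero and with bounded ratios of neighbours, such that in each finite
truncation
\begin{equation}\label{hyp}
\sum_i\frac{d_i}{d_j}\,b^*_{ij}(t)\le-\alpha(t)\ \ \mbox{for all }j,
\qquad e^{-\int_s^t\alpha(r)\,dr}\le Me^{-\beta(t-s)},\quad\beta>0 .
\end{equation}
Its conclusion is convergence at the rate $e^{-\beta t}$.

For class (iv) we replace this upper estimate by a two-sided one. Let
$H(s,t)$ be the depth of the minimum on $[s,t]$ of the net input, that is,
arrivals minus offered services, and put
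\begin{equation}\label{F}
F_\delta(s,t)=\sup_{x=0,1,\dots}\delta^{-x}P\{H(s,t)\le x\}.
\end{equation}
Under the non-degeneracy condition (A) of Section 2, Theorem \ref{main}
gives an explicit $\delta_0>1$ such that
\[
\tfrac12F_\delta(s,t)\le N_\delta(s,t)\le4R\,F_\delta(s,t),
\qquad 0\le s\le t,\quad1\le\delta\le\delta_0 .
\]
No monotonicity, periodicity or stability is assumed, and the arrival
batches need not have any moments. Under an exponential moment condition
we also find $\ln\Delta_\delta(s,t)$, $1<\delta\le\delta_0$, up to
$O(1+\sqrt{t-s})$. The number $\delta_0$ is usually very close to $1$, and
some restriction on $\delta$ is necessary.

Theorem \ref{crit} treats banded chains of class (iv) and every $\delta>1$.
It decides exactly when convergence, uniformly in the initial time, is
exponential, polynomial or absent. Theorem \ref{one} shows that for banded
chains of both classes, (\ref{hyp}) for positive $d_k$ alone gives
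exponential convergence with some exponent. The exponent $\beta$ stated in
\cite{ZSS} is not valid in general, see Remark \ref{counter}.

\section{Explicit forms of the reduced matrices and of the net input}

We take the entries of $B^*(t)$ from \cite{Three}. In class (iv),
\[
b^*_{ij}=a_{i-j}\ \ (i>j),\qquad
b^*_{jj}=-\sum_ka_k-\sum_{k\le j}b_k,\qquad
b^*_{ij}=b_{j-i}-b_j\ \ (i<j).
\]
In class (iii) the arrival terms are instead $\la_j$ in position $(j+1,j)$
and $-\la_{j-1}$ in position $(j,j)$. Thus $B^*(t)$ is uniformly bounded
in $l_1$, and for banded chains
\begin{equation}\label{col}
\sum_id_ib^*_{ij}=\Lambda_j+\sum_{k<j}b_k(d_{j-k}-d_j)-b_j(d_1+\dots+d_j),
\end{equation}
where $\Lambda_j=\la_jd_{j+1}-\la_{j-1}d_j$ in class (iii) and
$\Lambda_j=\sum_ka_k(d_{j+k}-d_j)$ in class (iv).

\smallskip

A chain of class (iv) is driven by an {\it input} consisting of
independent Poisson processes. Points of size $k$ have intensity $a_k(t)$,
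and points of size $-k$ have intensity $b_k(t)$. The size of a point is
added to the state, unless the result would be negative; in that case the
point is rejected. Let $S(s,t)$ be the sum of the sizes of all points in
$(s,t]$, so that
\[
H(s,t)=-\min_{s\le r\le t}S(s,r)\ge0 .
\]

Suppose that two copies $X^*,X^{**}$ of the chain have a common input.
Their distance $\rho$ changes only when a service of $k$ customers is
accepted by the upper copy and rejected by the lower one. It then becomes
$|\rho-k|$. Hence
\begin{equation}\label{dist}
|X^*(t)-X^{**}(t)|\le\max\bigl(|X^*(s)-X^{**}(s)|,R\bigr).
\end{equation}

Call a function $f$ {\it persistent} if there are $h,c>0$ such that
$\int_s^{s+h}f\ge c$ for all $s\ge0$. Our non-degeneracy condition is the
following.
\begin{itemize}
\item[(A)] The functions
\[
f_1=b_1+\sum_{k\le R}a_k,\qquad
f_p=\sum_{k\le R,\ p\nmid k}(a_k+b_k)\quad(p\le R\mbox{ prime})
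\]
are persistent.
\end{itemize}
We take $h,c$ common to these functions. The first function prevents the
states $0$ and $1$ from both being absorbing, and the others prevent
conservation of a residue. For example, (A) holds if $a_1+b_1$ is
persistent.

\begin{remark}
If a service of $k$ customers emptied any shorter queue, the chain would be
monotone, and the classical reflection formula would give
$\|V(t,s)\ve_j\|=P\{H(s,t)\le j-1\}$. Thus $F_\delta/\delta$ is the exact
value of $N_\delta$ for that modified model. In our model the two copies
can change order at each visit to the boundary. We have to show that the
resulting losses do not accumulate.
\end{remark}

\section{Two-sided bounds on the rate of convergence}

In this section $X(t)$ belongs to class (iv) and satisfies (A). The letter
$C$ denotes positive constants independent of time.

We begin with a coupling on a block of fixed length, which adapts the
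coupling of Mineka \cite{Min} for sums of independent variables. Call a
point {\it small} if its size is at most $R$ in absolute value, and
{\it large} otherwise. Put $c_1=\min(1,c/(2R))$. The {\it type} of an
interval of length $h$ is the set $G$ of small sizes whose intensities have
integral at least $c_1$ over it. There are at most $4^R$ types. By (A),
each type has greatest common divisor $1$ and contains $-1$ or a positive
number.

For each such set $G$ and each $\ell\in\{1,\dots,R\}$ we choose two words
$\omega^+,\omega^-$ with letters in $G$, so that the sum of $\omega^+$
exceeds the sum of $\omega^-$ by $\ell$.
\begin{itemize}
\item If $-1\in G$, then $\omega^+$ is empty and $\omega^-$ consists of
$\ell$ letters $-1$.
\item Otherwise write $\ell=\sum_{k\in G}n_kk$ with integers $n_k$. Put
$\max(n_k,0)$ letters $k$ in $\omega^+$ and $\max(-n_k,0)$ letters $k$ in
$\omega^-$. Prefix both words with the same number of copies of one
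positive element of $G$, so that all partial sums become non-negative.
\end{itemize}
Let $n_0=n_0(R)\ge1$ bound the lengths of all these words, and put
\begin{equation}\label{const}
T=4^Rn_0h,\quad \eps=\tfrac14e^{-LT}c_1^{n_0},\quad
\gamma=\frac{\eps}{10R(1+LT)},\quad \delta_0=e^{\gamma/(132R)} .
\end{equation}

Let two copies be at distance $\rho\ge1$ at time $s$, and take
$\ell=\min(\rho,R)$. Divide $(s,s+T]$ into intervals of length $h$. Some
$n_0$ of them have the same type; consider the words for that type. Let
$E^\pm$ be the event that the small points of the block, in order of time,
spell $\omega^\pm$. These events are disjoint. Placing successive letters
in successive chosen intervals shows that each has probability at least
$e^{-LT}c_1^{n_0}$. So the law $\mathsf P$ of the small points can be
written as
\[
\mathsf P=\eps\,\mathsf P(\cdot\mid E^+)+\eps\,\mathsf P(\cdot\mid E^-)
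+(1-2\eps)\mathsf P_0
\]
with a probability measure $\mathsf P_0$.

Let $\xi$ equal $-1,0,1$ with probabilities $\eps,1-2\eps,\eps$. If
$\xi=-1$, sample the small points of the upper copy given $E^-$ and those
of the lower copy given $E^+$. If $\xi=1$, do the opposite. If $\xi=0$,
give both copies one sample from $\mathsf P_0$. The large points are common
to both copies and independent of all this. Each copy then has an input
with the correct law.

If $\xi=-1$, no point is rejected, because the upper copy starts at a level
at least $\ell$ and large points are arrivals. The new distance is
$\rho'=\rho-\ell=(\rho-R)^+$. If $\xi=1$, then $\rho'\le\rho+\ell$. If
$\xi=0$, then $\rho'\le\max(\rho,R)$ by (\ref{dist}). In all cases
\begin{equation}\label{step}
\lceil\rho'/R\rceil\le\lceil\rho/R\rceil+\xi .
\end{equation}

Start with $\rho=1$ and repeat the construction on successive blocks until
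the copies meet. If they have not met after $n$ blocks, the sums
$\Sigma_i=\xi_1+\dots+\xi_i$ of independent copies of $\xi$ are
non-negative for $i\le n$. By the reflection principle this has probability
$P\{\Sigma_n\in\{0,1\}\}\le C(1+n)^{-1/2}$. This bounds $\Delta_1$ by
(\ref{norms}). Since finitely supported distributions are dense and
(\ref{kolm}) does not increase $l_1$-distances, we have proved our first
lemma.

\begin{lemma}\label{weak}
Under {\rm(A)}, a chain of class {\rm(iv)} is weakly ergodic, and
$\Delta_1(s,t)\le C(1+t-s)^{-1/2}$.
\end{lemma}

We now compare the chain with its net input. Fix $t$, and for $s\le t$ and
$x,y\ge0$ put
\begin{gather*}
W(s;x,y)=\sum_{i\ge1}\bigl|P\{X(t)\ge i\mid X(s)=x\}-P\{X(t)\ge i\mid X(s)=y\}\bigr|,\\
\phi(s,x)=E\,e^{-\gamma(H(s,t)-x)^+}.
\end{gather*}
Then $W(s;j,j-1)=\|V(t,s)\ve_j\|$ and $W(t;x,y)=|x-y|$. The Markov property
and the triangle inequality give
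\begin{equation}\label{conv}
W(s;x,y)\le E\,W\bigl(\sigma;X^*(\sigma),X^{**}(\sigma)\bigr)
\end{equation}
for copies started at $x,y$. Here $\sigma\in[s,t]$ may be non-random, with
any coupling, or a stopping time, with a common input.

The function $\phi$ is non-decreasing in $x$, and
$\phi(s,x+1)\le e^\gamma\phi(s,x)$, $\phi(t,x)=1$. For $z\ge0$ let
\[
\tau=\inf\{r\ge s:\ z+S(s,r)\le R\},\qquad\sigma=\min(\tau,t).
\]
Since $z+S(s,\cdot)\ge0$ on $[s,\sigma]$, the negative part of its minimum
over $[s,t]$ is determined by the path after $\sigma$. Therefore
\begin{equation}\label{mart}
E\bigl[e^{-\gamma(H(s,t)-z)^+}\mid\mathcal F_\sigma\bigr]
=\phi\bigl(\sigma,z+S(s,\sigma)\bigr),
\end{equation}
where $\mathcal F$ is the filtration of the input.

Our aim is the pair of inequalities
\begin{align}
W(s;x,y)&\le2R\,\phi(s,0), & &x,y\le R,\label{W1}\\
W(s;x,y)&\le2R\,\phi(s,\max(x,y)), & &|x-y|\le2R.\label{W2}
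\end{align}

First we show that (\ref{W2}) holds at time $s$ if (\ref{W1}) holds at all
times in $[s,t]$. Use a common input and take $z=\max(x,y)$. Before $\tau$
the upper copy equals $z+S(s,\cdot)>R$. The other copy stays at or below
it, because a copy that rejects a point is below $R$. For the same reason
both copies are at most $R$ at time $\tau$. If $\tau\le t$, apply
(\ref{W1}) at time $\tau$. If $\tau>t$, the final distance is at most $2R$
by (\ref{dist}). In both cases the integrand in (\ref{conv}) is at most
$2R\phi(\sigma,z+S(s,\sigma))$, and (\ref{mart}) gives (\ref{W2}).

Now we prove (\ref{W1}) by induction on the number of blocks. If
$t-s\le T$, then $W\le R$ by (\ref{dist}), while Jensen's inequality gives
$\phi(s,0)\ge e^{-\gamma RLT}\ge\frac12$.

Let $t-s>T$, let (\ref{W1}) hold on $[s+T,t]$, and let $x\ne y$ be at most
$R$. Apply the block coupling on $(s,s+T]$. Let $Y$ be the total size of
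the large points. Let $U^*,U^{**}$ be the sums of the absolute sizes of the
small points of the two copies. Then $(\xi,U^*,U^{**})$ is independent of
$Y$. By (\ref{step}), at time $s+T$ the copies coincide if $\xi=-1$, and
their distance is at most $2R$ in any case. Both are at most
$R+U^*+U^{**}+Y$. Hence (\ref{conv}) and (\ref{W2}) at time $s+T$ give
\[
W(s;x,y)\le2R\,e^{\gamma R}\bigl(Ee^{\gamma(U^*+U^{**})}-\eps\bigr)\,E\phi(s+T,Y).
\]
By the Cauchy--Schwarz inequality, and since $2\gamma R\le1$,
\[
Ee^{\gamma(U^*+U^{**})}\le Ee^{2\gamma U^*}
\le\exp\bigl(LT(e^{2\gamma R}-1)\bigr)\le e^{4\gamma RLT}.
\]
For the input of the first copy we have $H(s,t)\le U^*+(H(s+T,t)-Y)^+$.
Independence and Jensen's inequality then give
\[
\phi(s,0)\ge e^{-\gamma RLT}E\phi(s+T,Y).
\]
Since $\gamma R(1+LT)=\eps/10$, the last three displays imply
\[
\frac{W(s;x,y)}{2R\,\phi(s,0)}\le e^{\eps/10}\bigl(e^{4\eps/10}-\eps\bigr)
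\le e^{\eps/2}-\eps\le1 .
\]
This completes the induction, and we record the result.

\begin{lemma}\label{key}
Under {\rm(A)}, inequalities {\rm(\ref{W1})} and {\rm(\ref{W2})} hold for
all $0\le s\le t$.
\end{lemma}

Let $1\le\delta\le\delta_0$, and omit the arguments $s,t$ of
$H,F_\delta,N_\delta$. Since $\delta\le e^{\gamma/2}$,
\begin{equation}\label{phiF}
\phi(s,j)=(1-e^{-\gamma})\sum_{i\ge0}e^{-\gamma i}P\{H\le j+i\}
\le\frac{1-e^{-\gamma}}{1-e^{-\gamma/2}}\,\delta^jF_\delta\le2\delta^jF_\delta .
\end{equation}
Together with (\ref{W2}) this gives $N_\delta\le4RF_\delta$.

Lemma \ref{key} also yields the lower bound. Start two copies at $j>R$ and
$j-1$ with a common input, and define $\tau,\sigma$ with $z=j$. Neither
copy rejects a point up to and including time $\sigma$, so
\[
V(t,s)\ve_j=E\,V(t,\sigma)\ve_{j+S(s,\sigma)} .
\]
The event $\{\tau>t\}=\{H<j-R\}$ contributes a non-negative vector whose
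norm is the probability of this event. On the complement we use
(\ref{W1}), the monotonicity of $\phi$, and (\ref{mart}). We obtain
\begin{equation}\label{low}
\|V(t,s)\ve_j\|\ge P\{H<j-R\}-2R\,E\bigl[e^{-\gamma(H-j)^+};\,j\le H+R\bigr].
\end{equation}

The error term becomes small after averaging over $j$. Fix $x\ge0$, and
put $n=\lceil32R/\gamma\rceil$ and $J=x+R+n$. Considering the cases
$H\ge J$ and $H<J$ separately, we find
\[
\sum_{j\le\min(J,H+R)}e^{-\gamma(H-j)^+}
\le\Bigl(R+\frac1{1-e^{-\gamma}}\Bigr)e^{-\gamma(H-J)^+}
\le\frac2\gamma\,e^{-\gamma(H-J)^+}.
\]
Summing (\ref{low}) over $x+R<j\le J$ and using (\ref{phiF}), we get
\[
n\delta^JN_\delta\ge nP\{H\le x\}-\frac{4R}\gamma\,\phi(s,J)
\ge nP\{H\le x\}-\frac n4\,\delta^JF_\delta .
\]
We have $R+n\le33R/\gamma$, so $\delta^{-R-n}\ge e^{-1/4}>\frac34$.
Therefore $N_\delta\ge\frac34\delta^{-x}P\{H\le x\}-\frac14F_\delta$.
Taking the supremum over $x$ gives $N_\delta\ge\frac12F_\delta$.

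\medskip

Next we express $F_\delta$ through the intensities. Take any $\delta>1$ for
which
\begin{equation}\label{mom}
\sum_kk^2\bigl(\delta^ka_k(r)+b_k(r)\bigr)\le L_\delta<\infty,\qquad r\ge0;
\end{equation}
this is automatic for banded chains. Put $\kappa=\ln\delta$ and
\begin{gather*}
\psi(r,\theta)=\sum_ka_k(r)(e^{k\theta}-1)+\sum_kb_k(r)(e^{-k\theta}-1),\\
I_\delta(s,t)=\sup\Bigl\{-\int_s^t\psi(r,\theta(r))\,dr:\ \
\theta:[s,t]\to[0,\kappa]\mbox{ non-increasing}\Bigr\}.
\end{gather*}
Up to null sets, the admissible functions are $\theta(r)=\kappa\nu([r,t])$,
where $\nu$ is a probability measure on $[s,t]$. Write $\Psi(\nu)$ for the
corresponding integral of $\psi$, and $S$ for $S(s,\cdot)$. The exponential
formula for Poisson processes gives $Ee^{\kappa\int S\,d\nu}=e^{\Psi(\nu)}$.
If $H\le x$, then $\int S\,d\nu\ge-x$. Hence
$P\{H\le x\}\le\delta^xe^{\Psi(\nu)}$, and $F_\delta\le e^{-I_\delta}$.

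For the converse we use Cram\'er's change of measure. By dominated
convergence $\Psi$ is weakly continuous, so it has a minimizer $\nu$. Let
$\tilde P$ have density $\exp(\kappa\int S\,d\nu+I_\delta)$. Under
$\tilde P$ the input is Poisson with intensities $a_ke^{k\theta}$ and
$b_ke^{-k\theta}$. Put $g(r)=\tilde ES(s,r)$ and $x_0=-\int g\,d\nu$. The
derivative of $\Psi$ along the segment from $\nu$ to the unit mass at $r$
equals $\kappa(g(r)+x_0)$, and it is non-negative. So $g\ge-x_0$, and
$x_0\ge0$ because $g(s)=0$.

Put $y=\sqrt{2L_\delta(t-s)}$. By Kolmogorov's inequality, the event
$\sup|S-g|\le y$ has $\tilde P$-probability at least $\frac12$. On this
event $H\le x_0+y$ and $\int S\,d\nu\le y-x_0$. Consequently
$P\{H\le x_0+y\}\ge\frac12e^{-I_\delta}\delta^{x_0-y}$, and so
$F_\delta\ge\frac12e^{-I_\delta}\delta^{-2y}$.

It remains to compare $\Delta_\delta$ with $N_\delta$. Let $U$ be the sum
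of the absolute sizes of all points in $(s,t]$. By (\ref{mom}),
$E\delta^U\le e^{C(t-s)}$. Copies started at $j$ and $j-1$ with a common
input stay in $[j-1-U,j+U]$. So the $i$-th coordinate of $V(t,s)\ve_j$ is
bounded in absolute value both by $P\{U\ge|i-j|\}$ and by
$\|\vp^j(s,t)-\vp^{j-1}(s,t)\|$. For every $n\ge0$ it follows that
\[
N_\delta\le(2n+1)\Delta_\delta+\frac{2\delta^{-n}}{\delta-1}\,e^{C(t-s)} .
\]
Also $N_\delta\ge\delta^{-1}e^{-C(t-s)}$, because $B^*$ is bounded. Hence
the last term is at most $N_\delta/2$ for some $n\le C(1+t-s)$. We collect
these estimates.

\begin{lemma}\label{ld}
If $\delta>1$ and {\rm(\ref{mom})} holds, then
\[
\tfrac12e^{-I_\delta-C\sqrt{t-s}}\le F_\delta\le e^{-I_\delta},\qquad
N_\delta\le C(1+t-s)\Delta_\delta .
\]
\end{lemma}

Lemmas \ref{weak} and \ref{ld}, together with the two bounds derived from
Lemma \ref{key}, prove the main result.

\begin{theorem}\label{main}
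Let $X(t)$ belong to class {\rm(iv)}, with $b_k=0$ for $k>R$. Let {\rm(A)}
hold, and let $\delta_0$ be given by {\rm(\ref{const})}. Then $X(t)$ is
weakly ergodic, and for all $1\le\delta\le\delta_0$ and $0\le s\le t$
\begin{equation}\label{two}
\tfrac12F_\delta(s,t)\le N_\delta(s,t)\le4R\,F_\delta(s,t).
\end{equation}
In particular,
\[
\|\vp^*(t)-\vp^{**}(t)\|\le8R\,F_\delta(s,t)\,\|\vu(s)\|_\delta .
\]
If $1<\delta\le\delta_0$ and {\rm(\ref{mom})} holds, then also
\begin{equation}\label{exp}
C^{-1}e^{-I_\delta(s,t)-C\sqrt{t-s}}\le\Delta_\delta(s,t)\le8R\,e^{-I_\delta(s,t)} .
\end{equation}
\end{theorem}

\begin{remark}\label{large}
By (\ref{norms}), $\ln N_\delta$ is a convex non-increasing function of
$\ln\delta$, and $N_1\le4R$ by (\ref{two}). For $\delta\ge\delta_0$ this
gives
\begin{equation}\label{all}
\Bigl(\frac{F_{\delta_0}}{8R}\Bigr)^{\ln\delta/\ln\delta_0}
\le N_\delta\le4R\,F_{\delta_0}.
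\end{equation}
The factor $4R$ in (\ref{two}) cannot be replaced by one smaller than
$R-1$. Indeed, let the only non-zero intensities be $a_1=1$ and $b_R=\mu$,
and let $t-s=\mu^{-1/2}$, $\mu\to\infty$. With probability tending to one,
the states $R$ and $R-1$ move to $0$ and $R-1$. So $\liminf N_1\ge R-1$,
while $F_1=1$.
\end{remark}

\section{Conditions for exponential convergence}

Consider first a banded chain of class (iv). Fix any $\delta>1$, and put
\[
m(t)=\sum_kk\bigl(b_k(t)-a_k(t)\bigr),\qquad
\Delta(r)=\sup_{s\ge0}\Delta_\delta(s,s+r).
\]
Let $\delta_1=\min(\delta,\delta_0)$ and $q=\ln\delta/\ln\delta_1$. Note
that $|m|\le RL$.

Suppose that (A) fails. For every $r$, one of the functions $f_1,f_p$ then
has arbitrarily small integrals over intervals of length $r$. On such an
interval, with probability close to one, copies started at $0$ and $1$ do
not move (for $f_1$) or keep their residues modulo $p$ (for $f_p$). So
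$\Delta(r)$ takes its largest possible value $2/\delta$.

Suppose that (A) holds and $m$ is persistent. Then
$\int_s^tm\ge c'(t-s)-C$ for some $c'>0$. For $0\le\theta\le1/R$ we have
$\psi(r,\theta)\le-\theta m(r)+\theta^2R^2L$. A small constant $\theta$
therefore gives $I_{\delta_1}(s,t)\ge\beta'(t-s)-C$ with $\beta'>0$. By
(\ref{exp}), $\Delta_\delta\le\Delta_{\delta_1}$ decays exponentially.

Finally, suppose that (A) holds and $m$ is not persistent. For every $r>0$
there is an $s$ such that $\int_s^tm<1$ for all $t\in[s,s+r]$. Otherwise,
joining consecutive intervals of length at most $r$ with integral at least
$1$, we would get $\int_s^{s+h'}m\ge h'/r-1-RLr$ for all $s,h'$, and $m$
would be persistent.

For this $s$, consider the martingale $S(s,t)+\int_s^tm$ on $[s,s+r]$. Its
variance is at most $R^2Lr$. Let $\pi$ be the probability that it stays
above $-1$. Optional stopping and the Cauchy--Schwarz inequality give
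$1-\pi\le\sqrt{\pi R^2Lr}$, so $\pi\ge C^{-1}(1+r)^{-1}$. If the martingale
stays above $-1$, then $H(s,s+r)\le1$. Hence
$F_{\delta_1}(s,s+r)\ge\pi/\delta_1$. Now (\ref{two}), (\ref{all}) and
Lemma \ref{ld} bound $\Delta(r)$ from below, and Lemma \ref{weak} bounds it
from above. We arrive at the following criterion.

\begin{theorem}\label{crit}
Let $X(t)$ be a banded chain of class {\rm(iv)}, and let $\delta>1$.
\begin{itemize}
\item[\rm(a)] If {\rm(A)} fails, then $\Delta(r)=2/\delta$ for all $r$.
\item[\rm(b)] If {\rm(A)} holds and $m$ is not persistent, then
\[
C^{-1}(1+r)^{-q-1}\le\Delta(r)\le C(1+r)^{-1/2}.
\]
\item[\rm(c)] If {\rm(A)} holds and $m$ is persistent, then
$\Delta(r)\le Ce^{-\beta'r}$ for some $\beta'>0$.
\end{itemize}
Thus an exponential bound, uniform in the initial time, holds if and only
if {\rm(A)} holds and $m$ is persistent.
\end{theorem}

We now return to hypothesis (\ref{hyp}), for a banded chain of class (iii)
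or (iv). We assume it only for one {\it positive} sequence, with
\begin{equation}\label{d}
d_k\ge d>0,\qquad\hat d^{\,-1}\le d_{k+1}/d_k\le\hat d,\qquad k\ge1 .
\end{equation}
Put $v(0)=0$ and $v(j)=d_1+\dots+d_j$. Then
$(Qv)(j)-(Qv)(j-1)=\sum_id_ib^*_{ij}\le-\alpha d_j$, so
$Qv\le-\alpha v+Lv(R)$. The jumps are bounded and $v$ grows at most
geometrically, so we may integrate this inequality:
\begin{equation}\label{drift}
E\bigl[v(X(t))\mid X(s)=x\bigr]\le Me^{-\beta(t-s)}v(x)+K,\qquad K=MLv(R)/\beta .
\end{equation}
Choose $n\ge R$ with $v(n)\ge8K$. We claim that there are $T_1$ and
$\eta\in(0,1)$ such that
\begin{equation}\label{doeb}
\|\vp^x(s,s+T_1)-\vp^y(s,s+T_1)\|\le2(1-\eta),\qquad x,y\le n,\quad s\ge0 .
\end{equation}
Note that $\alpha$ is persistent by (\ref{hyp}).

In class (iv), formula (\ref{col}) with $j=1$ gives $\alpha\le f_1$. For a
prime $p\le R$, take $j\equiv1\pmod p$ with $d_j$ within $\zeta$ of the
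infimum of $d_i$ over this residue class. The terms of (\ref{col}) with
$p\mid k$ have sum at least $-L\zeta$. The other terms, including the last
one, have sum at least $-R\hat d^Rf_pd_j$. Letting $\zeta\to0$ gives
$\alpha\le R\hat d^Rf_p$. So (A) holds, and (\ref{doeb}) follows from Lemma
\ref{weak}.

In class (iii), formula (\ref{col}) gives
$\alpha\le R\hat d^R(\la_{j-1}+b_1+\dots+b_j)$ for every $j$. Hence there
are $h'>0$ and $c'\in(0,1)$ such that, on each interval of length $h'$ and
for each $j$, one of $\la_{j-1},b_1,\dots,b_j$ has integral at least $c'$.
Label the interval by the least $k$ with $\int b_k\ge c'$, or by $k=n+1$ if
there is none. On an interval with label $k$, each of
$\la_0,\dots,\la_{k-2}$ has integral at least $c'$.

Among $2n(R+1)$ consecutive intervals, some $2n$ have the same label $k$.
From any $x\le n$ the state $k-1$ can be reached in at most $2n$ jumps:
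serve groups of size $k$ while possible, and then use arrivals. Placing
these jumps in successive intervals with label $k$ gives (\ref{doeb}) with
$T_1=2n(R+1)h'$ and $\eta=e^{-LT_1}(c')^{2n}$.

We finish with the argument of Hairer and Mattingly \cite{HM}. Increasing
$T_1$ preserves (\ref{doeb}), so we may assume $Me^{-\beta T_1}\le\frac12$.
Give a pair $x\ne y$ the cost $1+\eta(v(x)+v(y))/(4K)$, and give a pair
$x=y$ the cost $0$. Use a maximal coupling over time $T_1$. If
$v(x)+v(y)\le8K$, then (\ref{drift}) and (\ref{doeb}) show that the
expected cost is multiplied by at most $1-\eta/2$. Otherwise (\ref{drift})
alone gives the factor $(1+3\eta/2)/(1+2\eta)<1$. Iteration yields
$\|\vp^x(s,t)-\vp^0(s,t)\|\le Ce^{-\beta'(t-s)}v(x)$ with $\beta'>0$.
Linearity now gives our last theorem.

\begin{theorem}\label{one}
Let a banded chain of class {\rm(iii)} or {\rm(iv)} satisfy
{\rm(\ref{hyp})} for one positive sequence with the properties
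{\rm(\ref{d})}. Then it is weakly ergodic, and for some $C,\beta'>0$ and
all $s\le t$
\[
\|\vp^*(t)-\vp^{**}(t)\|\le Ce^{-\beta'(t-s)}
\sum_{k\ge1}(d_1+\dots+d_k)\,|p^*_k(s)-p^{**}_k(s)| .
\]
\end{theorem}

\begin{remark}\label{counter}
One cannot always take $\beta'=\beta$, even if (\ref{hyp}) holds for every
combination of signs. Let $a_1=1$ and $b_6=\mu=10^4$, with all other
intensities zero. Given the signs, let $l\le6$ be the least index such that
the signs in positions $l,\dots,6$ agree. Put
\[
|d_k|=4^{6-k}\ \ (k<l),\qquad|d_k|=4^{13-k}\ \ (l\le k\le6),\qquad
|d_{k+6}|=2|d_k| .
\]
Then $|d_k|\ge1$, and the ratios of neighbours are at most $4^6$ in
absolute value.

By (\ref{col}), for $j\le5$ the sum in (\ref{hyp}) is
$-1+d_{j+1}/d_j\le-\frac34$, since this ratio is at most $\frac14$ or
negative. For $j\ge6$ the sum is at most $-1+4^6-\mu/2<-\frac34$, since
$(d_1+\dots+d_6)/d_6\ge\frac12$ and $|d_{j-6}/d_j|=\frac12$ for $j>6$.
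Truncation only deletes the term $d_{j+1}/d_j$ in the last column, which
preserves these bounds. So the hypothesis of \cite{ZSS} holds with $M=1$
and $\beta=\frac34$.

However, services do not change $X(t)$ modulo $6$. For $z=e^{i\pi/3}$ we
therefore have $E[z^{X(t)}\mid X(0)=x]=z^xe^{(z-1)t}$, and so
\[
\|\vp^1(0,t)-\vp^0(0,t)\|\ge e^{-t/2}.
\]
This contradicts Theorem 1 of \cite{ZSS}. The gap is in the passage from
(18) to (19) there: a constant factor is lost at every change of signs, but
it is counted only once.

In this example $F_2(0,t)\le e^{\psi(0,\ln2)t}\le e^{-t}$. So (\ref{two})
cannot hold for all $\delta$ either.
\end{remark}

\begin{remark}
The model considered in \cite{S19,ZSS} has single arrivals with intensity
$\la(t)$ and services of pairs with intensity $\mu(t)$. Here
$f_1=f_2=\la$. By Theorem \ref{crit}, convergence is exponential, uniformly
in the initial time, exactly when $\la$ and $2\mu-\la$ are persistent. The
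estimate in \cite{ZSS} requires $\la<\mu$ already for constant intensities.

Theorem \ref{main} also gives exact rates that are not exponential. Let
$\mu=1$ and $\la(t)=2-(1+t)^{-a}$, where $0<a<\frac14$. The minimum of
$\psi(r,\cdot)$ is attained at $\frac13\ln(2/\la(r))$, which decreases to
zero, and the minimal value is asymptotic to $-r^{-2a}/12$. Truncated at
$\ln\delta$, this minimizer is admissible and optimal in the definition of
$I_\delta$. Hence (\ref{exp}) gives, for $1<\delta\le\delta_0$,
\[
\ln\Delta_\delta(0,t)\sim-\frac{t^{1-2a}}{12(1-2a)},\qquad t\to\infty .
\]
The right-hand side does not depend on $\delta$. By Lemma \ref{ld} and the
convexity noted in Remark \ref{large}, the same asymptotics holds for every
$\delta>1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{HM} M. Hairer, J. C. Mattingly. Yet another look at Harris'
ergodic theorem for Markov chains. Progress in Probability, 2011, 63,
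109--117.

\bibitem{HL} L. Herv\'e, J. Ledoux. Spectral analysis of Markov kernels and
application to the convergence rate of discrete random walks.
arXiv:1312.1656.

\bibitem{Kov} I. Kovalev, Y. Satin, A. Sinitcina, A. Zeifman. On an
approach for estimating the rate of convergence for nonstationary Markov
models of queueing systems. Informatics and its Applications, 2022, 16:3,
75--82.

\bibitem{LMT} R. Lund, S. Meyn, R. Tweedie. Computable exponential
convergence rates for stochastically ordered Markov processes. Annals of
Applied Probability, 1996, 6, 218--237.

\bibitem{Min} J. Mineka. A criterion for tail events for sums of
independent random variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete,
1973, 25, 163--170.

\bibitem{QBG} Y. Qu, J. Blanchet, P. Glynn. Computable bounds on
convergence of Markov chains in Wasserstein distance via contractive drift.
arXiv:2308.10341.

\bibitem{SZK} Y. Satin, A. Zeifman, A. Korotysheva. On the rate of
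convergence and truncations for a class of Markovian queueing systems.
Theory of Probability and Its Applications, 2013, 57, 529--539.

\bibitem{S19} Y. Satin, A. Zeifman, A. Kryukova. On the rate of convergence
and limiting characteristics for a nonstationary queueing model.
Mathematics, 2019, 7, 678.

\bibitem{Z89} A. Zeifman. Some properties of the loss system in the case of
varying intensities. Automation and Remote Control, 1989, 50:1, 107--113.

\bibitem{Z18} A. Zeifman, R. Razumchik, Y. Satin, K. Kiseleva,
A. Korotysheva, V. Korolev. Bounds on the rate of convergence for one class
of inhomogeneous Markovian queueing models with possible batch arrivals and
services. Int. J. Appl. Math. Comput. Sci., 2018, 28, 141--154.

\bibitem{Three} A. Zeifman, Y. Satin, A. Kryukova, R. Razumchik,
K. Kiseleva, G. Shilova. On three methods for bounding the rate of
convergence for some continuous-time Markov chains. Int. J. Appl. Math.
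Comput. Sci., 2020, 30, 251--266.

\bibitem{ZSS} A. Zeifman, Y. Satin, A. Sipin. Bounds on the rate of
convergence for $M^X_t/M^X_t/1$ queueing models. arXiv:2105.05703, 2021.

\end{thebibliography}

\end{document}
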